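# THE COST OF SOLVING A VARIATIONAL INEQUALITY WITH A LOCAL MINTY SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Matioli, Sosa and Yuan for generalized Nash games looks for a local Minty solution, but the conditions on the data which guarantee its success are global. We study Lipschitz operators on a convex body in $\mathbb R^n$, $n\ge2$, for which the Minty inequality is assumed only within distance $\delta$ of an unknown point, in an arbitrary norm. At high accuracy, the optimal number of evaluations is shown to be a local centerpoint constant of the body, up to polynomial and logarithmic factors and an arbitrarily small change of $\delta$. For the Euclidean norm it is, up to such factors, the covering number. On the unit ball of $\ell_p^n$, $1<p\le\infty$, it passes from exponential to polynomial when the $\ell_p$ radius $\delta$ reaches Franchetti's constant. Finally, smooth convex games on the unit cube are constructed which require exponentially many queries for every fixed box radius $\delta<1$.

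*Key words and phrases.* Generalized Nash Equilibrium Problem, Minty condition, centerpoints, query complexity.

## 1. Introduction

Consider a game in which the joint decision $x$ must belong to a compact convex set $K\subset\mathbb R^n$, $n\geq 2$. Player $i$ controls a block $x_i$ and has a continuously differentiable loss $h_i$, pseudo-convex in $x_i$. The Generalized Nash Equilibrium Problem (GNEP) asks for a point of $K$ at which no player has a profitable feasible deviation. With the notation of Matioli, Sosa and Yuan [11], put
$$F(x)=[\nabla_ih_i(x)]_i,\qquad f(x,y)=\langle F(x),x-y\rangle,\qquad L_f(x)=\{y\in K:f(x,y)\ge0\}.$$
We write $|\cdot|$ for the Euclidean norm and $P_C$ for the orthogonal projection onto $C$. The closed balls $\bar B(x,\delta)$ are those of a second, arbitrary norm $\|\cdot\|$. A point $x^*\in K$ is a *$\delta$-local Minty solution* (compare [3]) if
$$f(y,x^*)\ge0\qquad\text{for all }y\in K\cap\bar B(x^*,\delta).\tag{1}$$

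By [11, Lemma 2.3], such a point solves the GNEP, however small $\delta>0$ is. The algorithm of [11], adapted from [10], tests (1) by minimizing $f(\cdot,x^m)$ on a ball around the iterate $x^m$. In the implementation this ball is a box. However, the guarantee in [11, Corollary 3.5] assumes $\bigcap_{y\in K}L_f(y)\ne\emptyset$, which is (1) with $\delta$ equal to the diameter of $K$. We ask how far $\delta$ can be lowered, for any algorithm.

For Lipschitz $F$ we may rescale the data so that
$$|x-y|\le1,\quad |F(x)|\le1,\quad |F(x)-F(y)|\le|x-y|\quad(x,y\in K),\qquad\|\cdot\|\le|\cdot|.\tag{2}$$
Let $\mathcal F(K,\delta)$ be the class of operators $F\colon K\to\mathbb R^n$ which satisfy (2) and have a $\delta$-local Minty solution, whether or not they come from a game. For $0<\varepsilon\le1$, a point $x\in K$ is an *$\varepsilon$-solution* if $\max_{y\in K}f(x,y)\le\varepsilon$. When each $h_i$ is convex in $x_i$, no player can gain more than $\varepsilon$ at such a point.

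Let $q(K,\delta,\varepsilon)$ be the least $q$ such that some randomized method, for every $F\in\mathcal F(K,\delta)$, evaluates $F$ at most $q$ times and returns an $\varepsilon$-solution with probability at least $2/3$. Other computations are free. The letters $c,C$ denote positive absolute constants.

We define a geometric constant $\kappa$ and prove that, for $0<\tau<\min\{\delta,1\}$,
$$\frac{c}{n^2}\,\kappa(K,\delta+\tau)-1\ \le\ q(K,\delta,\varepsilon)\ \le\ Cn\,\kappa(K,\delta-\tau)\log\frac2{\varepsilon\tau}.\tag{3}$$
The upper bound is achieved deterministically. The lower bound requires that $K$ contain a Euclidean ball of radius $r$, and that $\varepsilon$ be polynomially small in $r,\tau,1/n$ and $1/\kappa$. We then estimate $\kappa$ for Euclidean search balls on any $K$, and for $\ell_p$ balls with $1<p\le\infty$. If $K$ is a ball of the search norm, the critical value of $\delta$ is the radius of $K$ in the Euclidean case, but its whole diameter in the case of boxes.

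The closest earlier result is due to Anagnostides, Farina, Sandholm and Zhang [2], who solve the problem in polynomial time under the global Minty condition. Their exponential lower bound concerns finding a Minty solution itself, whereas ours concerns finding any $\varepsilon$-solution. With no Minty condition the problem is exponentially hard [4, 6, 9]. The bounds (3) describe the range between these extremes. They address, for localization, the question raised in [14] of which weaker assumptions still permit polynomially many queries.

Section 2 collects the tools and defines $\kappa$. The two halves of (3) are proved in Sections 3 and 4, and $\kappa$ is estimated in Section 5. The last section constructs games which remain hard even if the local minimization of [11] over small boxes is free.

## 2. Previous results

The first lemma is a variant of the usual proof of Rado's centerpoint theorem [12].

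**Lemma 2.1.** *Let $\mu$ be a finite measure on a finite set $A\subset\mathbb R^n$, let $E$ be nonempty, compact and convex, and let $\beta>0$. At least one of the following statements holds.*

1. *There is $x\in E$ such that $\mu(A\cap H)\ge\beta$ for every closed halfspace $H\ni x$. In particular, $x\in\operatorname{co}A$.*
2. *There is $S\subset A$ with $\mu(S)<(n+1)\beta$ and $E\cap\operatorname{co}(A\setminus S)=\emptyset$.*

*Proof.* Consider the sets $E\cap\operatorname{co}(A\setminus S)$ with $\mu(S)<\beta$. If item 2 fails, any $n+1$ of them meet, so by Helly's theorem they have a common point $x$. A closed halfspace $H\ni x$ with $\mu(A\cap H)<\beta$ would give $x\in\operatorname{co}(A\setminus H)$, which is impossible. □

From now on, a *distribution* is a finitely supported probability measure. Other local versions of halfspace depth are used in statistics [1].

**Definition 2.2.** For $\theta>0$, a point $x$ is a *$(\rho,\theta)$-center* of a distribution $\mu$ if
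$$\mu(H\cap\bar B(x,\rho))\ge\theta\quad\text{for every closed halfspace }H\ni x.$$
The *local centerpoint constant* $\kappa(K,\rho)$ is the least $\kappa$ such that every distribution on $K$ has a $(\rho,1/\kappa)$-center.

**Remark 2.3.** A center lies in the convex hull of the support. A $(\rho,\theta)$-center of $\mu$ conditioned on $A$ is a $(\rho,\mu(A)\theta)$-center of $\mu$.

Under (2), $K$ has a Euclidean $\gamma$-net of at most $(1+2/\gamma)^n$ points. Taking a centerpoint of the heaviest ball of radius $\rho/2$ gives $\kappa(K,\rho)\le(n+1)(1+4/\rho)^n$. The least value in the definition exists because each $\mu$ takes finitely many values. Clearly $\kappa$ is non-increasing in $\rho$, and it is unchanged when $K$ and $\rho$ are dilated together.

For $1<p<\infty$, Franchetti's constant is
$$C_p=\max_{0<\alpha<1}\big(\alpha^{p-1}+(1-\alpha)^{p-1}\big)^{1/p}\big(\alpha^{\frac1{p-1}}+(1-\alpha)^{\frac1{p-1}}\big)^{1-1/p}.$$
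We have $1\le C_p\le2$, $C_2=1$ and $C_4=1.2115\ldots$, and we set $C_\infty=2$. Every random variable $X$ with a finite $p$-th moment satisfies
$$\mathbb E|X-\mathbb EX|^p\le C_p^p\,\mathbb E|X|^p.\tag{4}$$
Equality is attained by a two-valued variable: there are $\alpha,\alpha'\in(0,1)$ such that
$$\phi(\alpha)=C_p^p\,\phi(\alpha'),\qquad\text{where }\phi(t)=\alpha(1-t)^p+(1-\alpha)t^p.\tag{5}$$
For these facts see [7] and [13, Section 1]. We need the following known consequence.

**Lemma 2.4.** *Let $1<p<\infty$, $\|e\|_p=1$ and $\varphi(z)=\sum_i|e_i|^{p-1}\operatorname{sgn}(e_i)z_i$. Then $\|z-\varphi(z)e\|_p\le C_p\|z\|_p$ for all $z$.*

*Proof.* Give probability $|e_i|^p$ to each index with $e_i\ne0$, and apply (4) to $X(i)=z_i/e_i$, whose mean is $\varphi(z)$. The other coordinates of $z$ are unchanged, and $C_p\ge1$. □

**Theorem 2.5** (Chen and Teng [6]; Babichenko [4]). *There are absolute constants $L_0,c_0>0$ with the following property. Suppose that a randomized method, for every $T\colon[0,1]^k\to[0,1]^k$ which is $L_0$-Lipschitz in $\|\cdot\|_\infty$, evaluates $T$ at most $q$ times and with probability at least $1/2$ returns $b$ with $\|T(b)-b\|_\infty\le\nu$, where $0<\nu\le c_0$. Then:*

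1. *$q+1\ge c_0/\nu$ if $k=2$;*
2. *$q+1\ge c_02^{c_0k}$ for every $k$.*

Item 2 is the fixed point theorem of [4]. Item 1 appears in [6] in discrete form, for maps $g\colon\{1,\dots,M\}^2\to\{0,\pm e_1,\pm e_2\}$ such that $a+g(a)$ stays in the grid and no cell carries two opposite nonzero values. Finding a zero of such a map takes $\Omega(M)$ expected queries. To obtain item 1, interpolate $a+g(a)$ bilinearly and rescale, with $M=\lfloor1/(2\nu)\rfloor$. The interpolant of $g$ has $\ell_1$ norm one on every cell without a zero corner. Hence four more queries turn a successful answer into a zero, and the method can be repeated until it succeeds.

## 3. The Algorithm

The algorithm keeps a finite set of candidates for $x^*$, and applies each cut only to the candidates near the current point. Cutting at centerpoints is a known technique [5, 8]. The second evaluation, which makes the cut strict, follows the idea of [2].

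Fix $0<\tau<\delta$ and put $\rho=\delta-\tau$, $\kappa=\kappa(K,\rho)$, $t=\min\{\varepsilon,\tau\}/2$ and $\gamma=t\varepsilon/2$.

**Algorithm 3.1.**

**Initial step:** *Choose a Euclidean $\gamma$-net $Z_0\subset K$ with at most $(1+2/\gamma)^n$ points.*

**Iterative step:** *Given $Z_m$,*

a) *Find a $(\rho,1/\kappa)$-center $x^m$ of the uniform distribution on $Z_m$, and a maximizer $v^m$ of $f(x^m,\cdot)$ on $K$. If $f(x^m,v^m)\le\varepsilon$, return $x^m$.*

b) *Put $y^m=x^m+t(v^m-x^m)$ and*
$$Z_{m+1}=Z_m\setminus\{z\in\bar B(x^m,\rho):\langle F(y^m),z-x^m\rangle\ge0\}.$$

**Theorem 3.2.** *For every $F\in\mathcal F(K,\delta)$, Algorithm 3.1 returns an $\varepsilon$-solution after at most $1+2n\,\kappa(K,\delta-\tau)\log(1+2/\gamma)$ evaluations.*

*Proof.* Let $x^*$ satisfy (1), and choose $z^*\in Z_0$ with $|z^*-x^*|\le\gamma$. We claim that $z^*$ is never removed. Suppose that step b) is executed and $\|z^*-x^m\|\le\rho$. Then $\|y^m-x^*\|\le t+\rho+\gamma\le\delta$, so $\langle F(y^m),x^*-y^m\rangle\le0$. By (2),
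$$\langle F(y^m),x^m-y^m\rangle\ge t\big(f(x^m,v^m)-t\big)>t(\varepsilon-t)\ge\gamma .$$
Since also $\langle F(y^m),z^*-x^*\rangle\le\gamma$, we obtain $\langle F(y^m),z^*-x^m\rangle<0$. This proves the claim.

Each execution of b) removes at least a fraction $1/\kappa$ of the candidates. After $m$ executions we therefore have $1\le e^{-m/\kappa}(1+2/\gamma)^n$, and the bound follows. □

## 4. The Lower Bound

We now turn a distribution without centers into a hard family of operators. First we build one field which, at each point, satisfies the Minty inequality for all nearby candidates outside a set of small measure. Then we hide its solutions by composing it with a hard fixed point problem.

**Theorem 4.1.** *Let $K$ and $\|\cdot\|$ be as in (2), and let $K$ contain a Euclidean ball of radius $r$. Let $\delta>0$, $0<\tau\le1$, $\kappa=\kappa(K,\delta+\tau)$ and $q=q(K,\delta,\varepsilon)$.*

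i) *If $\varepsilon\le c\,r^2\tau^6/(n\kappa^2)$, then $q+1\ge c\,\kappa/n^2$.*

ii) *If $\varepsilon\le c\,r^2\tau^6/n^3$, then $q+1\ge c\min\{\kappa/n^2,\,2^{cn}\}$.*

In this section put $\sigma=\tau/3$ and $\gamma=\sigma^2/32$. Fix a distribution $\mu$ on $K$ which has no $(\delta+\tau,2/\kappa)$-center, and let $Z$ be its support.

**Lemma 4.2.** *There are a $(4n/\sigma)$-Lipschitz field $G$ with $|G|\le1$ and sets $S(y)\subset Z$, $y\in K$, such that $\mu(S(y))\le2(n+1)^2/\kappa$ and*
$$\langle G(y),y-z\rangle\ge\sigma/2\quad\text{whenever }z\in Z\setminus S(y)\text{ and }\|y-z\|\le\delta+\sigma.\tag{6}$$

*Proof.* For $v\in\mathbb R^n$, apply Lemma 2.1 with $A_v=Z\cap\bar B(v,\delta+2\sigma)$, $E=\{x:|x-v|\le\sigma\}$ and $\beta=2/\kappa$. Its first item would give a $(\delta+\tau,2/\kappa)$-center. So the second item holds, and separation gives a unit vector $g_v$ and a set $S_v$ with
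$$\mu(S_v)<2(n+1)/\kappa,\qquad\langle g_v,v-z\rangle\ge\sigma\quad(z\in A_v\setminus S_v).$$

Take the Freudenthal triangulation of a cubic grid of side $\sigma/(2\sqrt n)$. Its simplices have diameter $\sigma/2$. Let $G$ be affine on each simplex, with $G(v)=g_v$ at the vertices. Every simplex has a grid edge in each coordinate direction, so the partial derivatives of $G$ have length at most $4\sqrt n/\sigma$. This gives the Lipschitz bound.

For $y\in K$, fix a simplex containing $y$, and let $S(y)$ be the union of the sets $S_v$ over its $n+1$ vertices. If $z$ is as in (6), then $z\in A_v\setminus S_v$ for each of these vertices, whence $\langle g_v,y-z\rangle\ge\sigma/2$. Taking the convex combination which defines $G(y)$ gives (6). □

*Proof of Theorem 4.1.* Put $y^+=P_K(y-\frac\sigma4G(y))$. This map is $(n+1)$-Lipschitz, and $|y-y^+|\le\sigma/4$. For $y,z$ as in (6), the projection inequality gives
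$$\langle y-y^+,y-z\rangle\ge\langle y-y^+,y^+-z\rangle\ge\tfrac\sigma4\langle G(y),y^+-z\rangle\ge\tfrac{\sigma^2}{16}=2\gamma.\tag{7}$$

Let $k=2$ in case i) and $k=n$ in case ii). Fix a $k$-dimensional cube $Q\subset K$ of side $r/\sqrt k$, and let $T\colon Q\to Q$ be a rescaled map from Theorem 2.5. Define
$$a(y)=y^++\frac{y-y^+}{\gamma},\qquad b(y)=P_Q(a(y)),$$
$$F_T(y)=\gamma\big(a(y)-T(b(y))\big)=y-\big[(1-\gamma)y^++\gamma T(b(y))\big].$$
The point in brackets belongs to $K$. Hence $|F_T|\le1$ and, since $P_Q$ is nonexpansive,
$$\max_{x\in K}\langle F_T(y),y-x\rangle\ge|F_T(y)|^2\ge\gamma^2|b(y)-T(b(y))|^2.\tag{8}$$
Moreover, $|F_T(y)-(y-y^+)|\le\gamma$. Thus (7) gives
$$\langle F_T(y),y-z\rangle\ge\gamma\quad\text{for }y,z\text{ as in (6)}.\tag{9}$$

For $z\in Z$, put
$$\omega_z(y)=\min\Big\{1,\ \max\Big\{0,\ \frac{\langle F_T(y),y-z\rangle}{\gamma},\ \frac{\|y-z\|-\delta}{\sigma}\Big\}\Big\}.$$
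On $K\cap\bar B(z,\delta)$, the factor $\omega_z(y)$ is positive only where $\langle F_T(y),y-z\rangle>0$. So $z$ is a $\delta$-local Minty solution for $\omega_zF_T$. Also, by (9),
$$\omega_z(y)=1\quad\text{whenever }z\notin S(y).\tag{10}$$
The map $a$ is $(n+2)/\gamma$-Lipschitz, so $F_T$ is $(n+2)(1+L_0\sqrt k)$-Lipschitz. With $L=3(n+2)(1+L_0\sqrt k)/\gamma$, it follows that $\omega_zF_T/L\in\mathcal F(K,\delta)$.

Take a method which solves this class with $q$ evaluations. We may assume $q+1\le\kappa/(12(n+1)^2)$, since otherwise both conclusions hold. Run the method on $F_T/L$, stopping it with an arbitrary output if it asks for more than $q$ values. Each evaluation needs one value of $T$.

Draw $z$ from $\mu$, independently of this run. With probability at least $5/6$, we have $z\notin S(y)$ for every queried point $y$ and for the output. By (10), the run then coincides with the run on $\omega_zF_T/L$, and the two operators agree at the output. So, for every $T$, with probability at least $1/2$ the output $y$ is an $\varepsilon$-solution for $F_T/L$.

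By (8), after $Q$ is rescaled to the unit cube, $b(y)$ is an approximate fixed point of $T$ with error at most
$$\frac{\sqrt k}{r}\cdot\frac{\sqrt{L\varepsilon}}\gamma\le C\Big(\frac{nk^{3/2}\varepsilon}{r^2\tau^6}\Big)^{1/2}.$$
For small $c$, this is at most $c_0/\kappa$ in case i) and at most $c_0$ in case ii). Theorem 2.5 gives $q+1\ge\kappa$ and $q+1\ge c_02^{c_0n}$, respectively. □

## 5. Estimates of the Constant

Let $B_p$ be the unit ball of $\ell_p^n$. In $\kappa(B_p,\rho)$ the norm is $\|\cdot\|_p$. By scale invariance, we can ignore (2) while estimating $\kappa$.

**Proposition 5.1.** *If $1<p<\infty$ and $0<\xi\le1$, then $\kappa(B_p,C_p+\xi)\le9(n+1)/\xi^2$.*

*Proof.* Let $\mu$ be a distribution on $B_p$ with support $A_0$. Put $J=\lceil8/\xi^2\rceil$ and $\beta=1/((n+1)J)$. For $j=1,\dots,J$, apply Lemma 2.1 to $A_{j-1}$ and $E=\bar B(0,j/J)$. As long as its second item holds, put $A_j=A_{j-1}\setminus S$. This cannot happen $J$ times, because $A_J$ would have positive measure and be disjoint from $B_p$.

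So the first item holds for some $j$, with a point $x\in\operatorname{co}A_{j-1}$. Every point of this hull has norm at least $(j-1)/J\ge\|x\|-1/J$. It suffices to prove $\|z-x\|\le C_p+\xi$ for $z\in A_{j-1}$.

Put $s=\xi/4$ and $u=x+s(z-x)$, so that $\|u-x\|\le\xi/2$. If $u=0$, we are done. Otherwise take $e=u/\|u\|$ and $\varphi$ as in Lemma 2.4. This functional has norm one, so $\varphi(u-x)\ge\|u\|-\|x\|\ge-1/J$. Therefore
$$\varphi(z)=\|u\|+\frac{1-s}s\,\varphi(u-x)\ge\|u\|-\xi/2.$$
Let $\lambda=\max\{\|u\|-\xi/2,0\}$. Then $z-\lambda e$ lies on the segment from $z$ to $z-\varphi(z)e$, so its norm is at most $C_p$. Since $\|\lambda e-x\|\le\xi$, the statement follows. □

**Theorem 5.2.** *Let $\|\cdot\|$ be the Euclidean norm and $0<\delta\le1$. Let $K$ have diameter at most one and contain a ball of radius $r$. Let $\mathcal N$ be the least number of balls of radius $\delta$ which cover $K$. Then*
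$$\frac{c\,\mathcal N}{n^4\log(2n/\delta)}-1\le q(K,\delta,\varepsilon)\le Cn^5\mathcal N\log\frac{2n}{\varepsilon\delta},$$
*where the lower bound requires $\varepsilon\le c\,r^2\delta^6n^{-15}\mathcal N^{-2}$.*

*Proof.* If $|z|=s\le1$, one of the $2n$ points $\pm e_i/\sqrt n$ has squared distance at most $s^2-2s/n+1/n\le1-1/n$ from $z$. Hence the radius of a covering can be multiplied by $1-\frac1{2n}$ at the cost of a factor $2n$ in its size.

Put $\tau=\delta/(4n)$. Every distribution on $K$ gives mass at least $1/(2n\mathcal N)$ to some ball of radius $(1-\frac1{2n})\delta$. Proposition 5.1, with $p=2$ and $\xi=1/(4n)$, gives
$$\kappa(K,\delta+\tau)\le\kappa(K,\delta-\tau)\le Cn^4\mathcal N.$$

Conversely, let $\kappa=\kappa(K,\delta+\tau)$. Every finite subset of $K$ has at least a fraction $1/\kappa$ of its points in one ball of radius $\delta+\tau$. Covering a $\tau$-net greedily, we cover $K$ with at most $1+n\kappa\log(1+2/\tau)$ balls of radius $\delta+2\tau=(1+\frac1{2n})\delta$. Hence $\mathcal N\le Cn^2\kappa\log(2n/\delta)$. Now apply Theorems 3.2 and 4.1 i). □

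Next we consider radii below $C_p$. This requires three lemmas.

**Lemma 5.3.** *Let $1<p<\infty$, $1/4\le\rho\le1$ and $\sigma=1-\rho^p$. Every distribution on $B_p$ gives mass at least $8^{-4\sigma n}(2n+1)^{-4}$ to some $\ell_p$ ball of radius $\rho$.*

*Proof.* If $\sigma>1/2$, use a covering by at most $9^n$ balls of radius $1/4$. Suppose that $\sigma\le1/2$. Consider a random walk $X_0=0,X_1,\dots$ with independent steps $\pm(j/(4n))^{1/p}e_i$. The sign and $i$ are uniform, and $j\ge1$ has probability $2^{-j}$.

Fix $z\in B_p$, and suppose that $w=z-X_l$ has norm greater than $\rho$. Let $n_j$ be the number of indices with $|w_i|^p\ge j/(4n)$. Since
$$\frac12<\|w\|^p\le\frac1{4n}\Big(n+\sum_{j\ge1}n_j\Big),$$
there is a least $j$ with $n_j>2^{-j}n$. It satisfies $2^j\le2n$, because $1\le n_{j-1}\le2^{1-j}n$ when $j>1$.

Call the next step good if it uses this $j$, one of these $n_j$ indices, and the sign of $w_i$. This has probability at least $8^{-j}\geq(2n)^{-3}$. A good step decreases $\|w\|^p$ by at least $j/(4n)$, since $(a-b)^p\le a^p-b^p$ for $a\ge b\ge0$. By induction on $\lceil4n(\|w\|^p-\rho^p)\rceil$, the walk reaches $\bar B(z,\rho)$ through good steps with probability at least
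$$(2n)^{-3}\,8^{-4n(\|w\|^p-\rho^p)}.$$
Starting from $X_0$, this takes at most $2n$ steps. Averaging over $z$ with respect to the given distribution $\mu$, we get $\sum_{l=0}^{2n}\mathbb E\,\mu(\bar B(X_l,\rho))\ge(2n)^{-3}8^{-4\sigma n}$. □

**Lemma 5.4.** *Let $\mu$ be a distribution on $[0,1]^n$ and $0<\rho\le1$. There is a subset $A$ of its support, with $\mu(A)\ge e^{-n(1-\rho)/\rho}$, whose $\mu$-mean $\bar a$ satisfies $\|z-\bar a\|_\infty\le\rho$ for all $z\in A$.*

*Proof.* Let $w_i(A)$ be the width of $A$ in coordinate $i$, and put $W(A)=\sum_i\max\{w_i(A),\rho\}$. Choose a nonempty $A$ maximizing $\mu(A)e^{-W(A)/\rho}$. Since $n\rho\le W\le n$, comparison with the whole support gives the bound on $\mu(A)$.

Fix $i$ with $w=w_i(A)>\rho$; the other coordinates need no argument. Translate so that the extreme values of $z_i$ on $A$ are $0$ and $w$, and let $A_t=\{z\in A:z_i\le t\}$. By maximality,
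$$w-\bar a_i=\int_0^w\frac{\mu(A_t)}{\mu(A)}\,dt\le\int_0^we^{(\max\{t,\rho\}-w)/\rho}\,dt=\rho.$$
By symmetry, $\bar a_i\le\rho$. □

**Lemma 5.5.** *Let $0<\zeta<1$ and $j=\lfloor\zeta n/2\rfloor-1\ge1$. Let $z$ be uniform among the vectors of $\{0,1\}^n$ with $j$ ones. If $u\in[0,1]^n$ and $\sum u_i\le j+1$, then $\|z-u\|_\infty\le1-\zeta$ has probability at most $2^{-j}$.*

*Proof.* The event forces the support of $z$ into $\{i:u_i\ge\zeta\}$, which has at most $(j+1)/\zeta\le n/2$ elements. □

**Theorem 5.6.** *For $1<p\le\infty$ there are $a_p,b_p>0$ such that, for $0\le\eta\le1/2$,*
$$b_p\,n^{-1}e^{b_p\eta n}\le\kappa\big(B_p,(1-\eta)C_p\big)\le a_p\,n^7e^{a_p\eta n}.$$

*Proof.* Put $\xi=1/(4n)$ and $\rho=1-\eta-\xi\ge1/4$.

First let $p=\infty$. After scaling, we must estimate $\kappa([0,1]^n,1-\eta)$. Given $\mu$, take $A$ and $\bar a$ from Lemma 5.4. Apply Lemma 2.1 with $E=\bar B(\bar a,\xi)$ and $\beta=\xi\mu(A)/(n+1)$. Removing mass less than $\xi\mu(A)$ moves the mean by at most $\xi$, so its second item fails. The first item gives a $(1-\eta,\beta)$-center. Hence $\kappa\le4n(n+1)e^{4\eta n+1}$.

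For the lower bound, use the distribution of Lemma 5.5 with $\zeta=\eta$. Any center $u$ lies in $[0,1]^n$ and has $\sum u_i=j$, so $\kappa\ge2^{\eta n/2-2}$. This bound is trivial when $j<1$.

Now let $p<\infty$. We have $(C_p+\xi)\rho\le(1-\eta)C_p$ and $1-\rho^p\le p(\eta+\xi)$. The upper bound follows by applying Proposition 5.1 inside the ball of Lemma 5.3.

For the lower bound, take $\alpha,\alpha',\phi$ from (5). Let $z$ have independent Bernoulli coordinates of mean $\alpha$, and let $j$ be a most likely value of $\sum z_i$. This value has probability at least $1/(n+1)$, and $|j-\alpha n|\le1$. Let $\mu$ be the law of $z$ conditioned on $\sum z_i=j$. Its support lies in the ball with center $(\alpha',\dots,\alpha')$ and radius $R=(n\phi(\alpha')+1)^{1/p}$. Any center $u$ of $\mu$ lies in $[0,1]^n$ and has $\sum u_i=j$. It therefore suffices to bound $\mu(\bar B(u,(1-\eta)C_pR))$ for such $u$.

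Choose $c_1>0$ with $\phi''\ge2c_1$ on $(0,1)$, and put
$$Y_i=|z_i-u_i|^p-|z_i-\alpha|^p-\phi'(\alpha)(u_i-\alpha).$$
Before conditioning, $\mathbb EY_i\ge c_1(u_i-\alpha)^2$, and the two values of $Y_i$ differ by at most $2p|u_i-\alpha|$. For $\lambda=2c_1/p^2$, Hoeffding's lemma gives
$$\mathbb Ee^{-\lambda Y_i}\le\exp\big((-\lambda c_1+\lambda^2p^2/2)(u_i-\alpha)^2\big)=1.$$
If $\sum z_i=j$ and $\|z-u\|\le(1-\eta)C_pR$, then (5) gives
$$\sum_iY_i\le\big[(1-\eta)n\phi(\alpha)+2^p\big]-\big[n\phi(\alpha)-1\big]+p.$$
By independence and Markov's inequality, the required measure is at most $(n+1)\exp\big(\lambda(2^p+1+p-\eta n\phi(\alpha))\big)$. □

**Corollary 5.7.** *Let $1<p\le\infty$, and let $K$ be an $\ell_p$ ball of radius $R=1/(2\sqrt n)$. Let the balls in (1) be $\ell_p$ balls of radius $(1-\eta)C_pR$, where $0\le\eta\le1/4$. Then, with new constants $a_p,b_p>0$, the optimal number $q$ of evaluations satisfies*
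$$b_p\,n^{-3}e^{b_p\eta n}-1\le q\le a_p\,n^8e^{a_p\eta n}\log(n/\varepsilon),$$
*where the lower bound requires $\varepsilon\le cn^{-17}$. Thus $q$ is polynomially bounded in $n$ and $\log(1/\varepsilon)$ if and only if $\eta=O((\log n)/n)$.*

*Proof.* Use the norm $\|\cdot\|_p/\sqrt n$, so that (2) holds, and take $\tau=C_pR/(4n^{3/2})\ge1/(8n^2)$ and $r=1/(2n)$. Changing the radius by $\tau$ changes $\eta$ by $1/(4n)$. Apply Theorems 3.2, 4.1 ii) and 5.6. The lower bound is trivial for $\eta<1/(4n)$. □

## 6. A Family of Games

The operators of Section 4 need not come from games. For boxes we now give actual games, and we allow stronger queries. A *box query of radius $r$* at $x\in K$ returns the restrictions of all the losses to $K\cap\bar B(x,r)$, where the norm is $\|\cdot\|_\infty$. An *$\varepsilon$-equilibrium* is a point at which no player can gain more than $\varepsilon$.

**Theorem 6.1.** *Let $0<\eta\le1/2$ and $K=[0,1]^n$. Consider the games on $K$, with $n$ players controlling one variable each, such that:*

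1. *each loss is $C^\infty$ and convex in the player's own variable;*
2. *$F$ is bounded and Lipschitz on $K$ with constant $Cn^2$;*
3. *there is a $(1-\eta)$-local Minty solution $x^*$, and $F$ is monotone on $K\cap\bar B(x^*,1-\eta)$.*

*If a randomized method makes at most $q$ box queries of radius $c\eta$, and finds a $(c/n)$-equilibrium of every such game with probability at least $2/3$, then $q+1\ge c\,e^{c\eta n}$.*

*Proof.* Fix an integer $d$ with $(d+1)^{1/d}\le2^{c_0/2}$. Put $k=d\lfloor n/(4d)\rfloor$, $n_1=n-2k$ and $j=\lfloor\eta n_1/4\rfloor-1$. We may assume $j,k\ge1$, since otherwise $\eta n$ is bounded. Let $T$ be as in Theorem 2.5.

We first smooth $T$. The open stars of a fine triangulation give a finite smooth partition of unity on $[0,1]^d$, whose supports are compact, have diameter at most $c_0/(2L_0)$, and overlap at most $d+1$ at a time. By compactness, there is an absolute constant $r_0>0$ such that a box of radius $r_0$ meets at most $d+1$ supports.

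Let $\{\Phi_l\}$ be the product partition on $[0,1]^k$. Choose $t_l\in[0,1]^k$ in the support of $\Phi_l$, and put $\tilde T=\sum_l\Phi_l\,T(t_l)$. This is a smooth self-map of the cube, its first partial derivatives there are bounded by $C$, and $\|\tilde T-T\|_\infty\le c_0/2$. On a box of radius $r_0$, it is determined by at most $(d+1)^{k/d}\le2^{c_0k/2}$ values of $T$.

Write $x=(u,v,w)\in[0,1]^{n_1}\times[0,1]^k\times[0,1]^k$ and $s(u)=\sum u_i-j$. Choose smooth functions $\chi_1,\chi_2\colon\mathbb R\to[0,1]$ such that:

- $\chi_1(t)=1$ for $|t|\le1/2$, and $\chi_1(t)=0$ for $|t|\ge1$;
- $\chi_2(t)=1$ for $|t|\le1-\eta$, $\chi_2(t)=0$ for $|t|\ge1-3\eta/4$, and $|\chi_2'|\le C/\eta$.

For $z\in\{0,1\}^{n_1}$ with $j$ ones, put
$$\psi_z(u)=1-\prod_i\chi_2(u_i-z_i),\qquad\omega(u)=\chi_1(s(u))\,\psi_z(u).$$
The players controlling $u_i$, $v_i$ and $w_i$ have the respective losses
$$s(u)^2,\qquad\omega(u)(v_i-w_i)^2,\qquad\omega(u)\big(w_i-\tilde T_i(v)\big)^2.$$
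The last two groups play the imitation game used in [4], multiplied by $\omega$.

Item 1 is clear. Item 2 follows by differentiation, since $j\geq1$ gives $1/\eta\le n$. Take $x^*=(z,0,0)$. On $K\cap\bar B(x^*,1-\eta)$ we have $\omega=0$. There $F$ is the gradient of the convex function $s^2$, and $f(x,x^*)=2s(u)^2\ge0$. This proves item 3.

Run the method, for at most $q$ queries, on the reference game in which $\psi_z$ is replaced by $1$. Treat its output as one more query. Take $c$ so small that the query radius is at most $\min\{r_0,\eta/8\}$. Then the run can be simulated with $q\,2^{c_0k/2}$ values of $T$.

Draw $z$ uniformly and independently, and consider one queried box. If it contains no feasible point with $|s(u)|\le1$, the two games agree on it. Otherwise fix such a point, with first block $\hat u$. By Lemma 5.5, $\|\hat u-z\|_\infty>1-\eta/2$ except with probability at most $2^{-j}$. When this inequality holds, $\psi_z=1$ on the whole box.

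Suppose that $(q+1)2^{-j}\le1/6$. Then, with probability at least $1/2$, the output $(u,v,w)$ is a $(c/n)$-equilibrium of the game with parameter $z$, and $\omega(u)=\chi_1(s(u))$. If $|s(u)|>1/2$, some player of the first group could move by $1/(2n_1)$ and gain at least $1/(4n_1)$. Hence $|s(u)|\le1/2$ and $\omega(u)=1$. The conditions of the remaining players now give
$$\|v-T(v)\|_\infty\le2\sqrt{c/n}+c_0/2\le c_0.$$
Theorem 2.5 yields $q\,2^{c_0k/2}+1\ge c_02^{c_0k}$. In all cases, $q+1\ge\min\{2^j/6,\ c_02^{c_0k/2}\}$, which proves the statement. □

We finish with three comments.

1. An iteration of the algorithm of [11], with exact minimization over a box of radius at most $c\eta$, uses a single box query. So Theorem 6.1 applies to it, and to any modification of its projection step which uses the same information.
2. For boxes, covering numbers do not determine the cost. One box of radius $1/2$ covers the cube, yet the Minty inequality on a box of radius $0.99$ around the solution still leaves an exponential problem.
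3. Our upper bounds count evaluations only: Algorithm 3.1 stores an exponentially large net, and we make no claim about running time. The best constants in the exponents of Theorem 5.6 are not determined here.
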